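# Stable Matchings with Hereditary One-Sided Restrictions: Four Obstructions and a Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Every finite poset is the rotation poset of some stable matching instance. Cheng and Rosenbaum showed that this remains true under several severe restrictions on the preference lists, but fails for lists of bounded range. We ask *which* restrictions constrain the rotation poset. We answer this for all restrictions on one side's preferences that are *hereditary*, that is, preserved when agents are deleted.

Suppose that lists are strict and complete, the men's lists obey a hereditary restriction, and the women's lists are arbitrary. We prove that every finite poset is realized if and only if the restriction allows, at all sizes, one of four departures from a master list:

1. *reversal*, where half of the men reverse the list;
2. *swap*, where half of the men exchange its two halves;
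3. *promotion*, where each man moves a different woman to the top;
4. *demotion*, where each man moves a different woman to the bottom.

In that case, counting stable matchings is #P-complete and #BIS-complete. In every other case, one can count and uniformly sample stable matchings, and find median, sex-equal and balanced ones, in polynomial time. If lists may be incomplete, the classification extends to hereditary restrictions on both sides.

The tractable case is governed by a new parameter, the *dissent width* $k$ of the men's lists. We characterize the families of posets realizable with bounded dissent width. Our algorithms take time $n^{O(k+1)}$, and under the Exponential Time Hypothesis no counting algorithm takes time $f(k)\,n^{o(k)}$.

## 1 Introduction

In the stable marriage problem, $n$ men and $n$ women each rank the members of the other group. A matching is stable if no man and woman would both rather be with each other than with their partners. Gale and Shapley [12] proved that a stable matching always exists. There may be exponentially many, and Irving and Leather [16] showed that they correspond to the downsets of a polynomial-size poset $\mathcal R(I)$, the *rotation poset* of the instance $I$. They also showed that every finite poset is *realized*, up to isomorphism, in this way. This is why counting stable matchings (#SM) is hard.

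One may hope that structured preferences give structured posets. Bhatnagar et al. [2] and Chebolu et al. [4] found that several restricted models still realize difficult posets. Cheng and Rosenbaum [7] then proved that every poset is realized with lists of length three, with six attributes, or with only two distinct lists among the men. In contrast, they showed that the rotation poset has pathwidth $O(k^2)$ if the instance has *range* $k$, meaning that the ranks received by any one agent differ by less than $k$.

These results treat one model at a time. Our goal is to locate the boundary between the two behaviors. We do so for all hereditary restrictions on one side of the market.

### 1.1 Our Contributions

A **profile** consists of finitely many men, each with a linear order on the same finite set of women. It is **square** if there are equally many men and women. A profile **contains** every profile obtained from it by deleting and renaming agents. A **hereditary model** is a class of profiles closed under containment. Examples are the $k$-list, $k$-attribute, single-peaked and single-crossing profiles.

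A **$\mathcal C$-instance** has $n$ men, $n$ women and complete lists, with the men's profile in the model $\mathcal C$. We call $\mathcal C$ **universal** if every finite poset is realized by a $\mathcal C$-instance.

**Four families.** For $t\ge1$, we define four profiles with $2t$ men. Each is derived from the master list $x_1,\dots,x_{2t}$.

- $\mathrm{Rev}_t$: $t$ men have the master list, and $t$ men have $x_{2t},\dots,x_1$.
- $\mathrm{Swap}_t$: $t$ men have the master list, and $t$ men have $x_{t+1},\dots,x_{2t},x_1,\dots,x_t$.
- $\mathrm{Top}_t$: man $i$ has the master list with $x_i$ moved to the front.
- $\mathrm{Bot}_t$: man $i$ has the master list with $x_i$ moved to the end.

**Dissent width.** Informally, a profile has dissent width at most $k$ if the women can be ordered as follows. Wherever the ordering is cut, some $k$ agents can be set aside so that all other men prefer all other women before the cut to all other women after it. The agents set aside may be men or women, and may change from cut to cut. See Definition 2.1.

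**The dichotomy.** Let $\mathcal K_q$ be the poset consisting of $q$ minimal elements, all of which lie below each of $q$ maximal elements.

**Theorem 1.** For a hereditary model $\mathcal C$, the following are equivalent.

- (a) $\mathcal C$ is universal.
- (b) Every $\mathcal K_q$ is realized by a $\mathcal C$-instance.
- (c) The square profiles in $\mathcal C$ have unbounded dissent width.
- (d) $\mathcal C$ includes every member of one of the families Rev, Swap, Top, Bot.

If these conditions hold, #SM is #P-complete and #BIS-complete on $\mathcal C$-instances. Otherwise, there are polynomial-time algorithms on $\mathcal C$-instances for counting and uniformly sampling stable matchings, and for finding median, sex-equal and balanced stable matchings.

No family can be dropped from (d), so there are exactly four minimal universal hereditary models (Remark 3.3). When lists may be incomplete, we can also restrict both sides: a pair of hereditary models realizes every poset if and only if each of the two is universal (Corollary 7.4).

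**The posets of the tractable models.** The **antichain pathwidth** $\operatorname{apw}(\mathcal P)$ is the least $k$ such that the Hasse diagram of $\mathcal P$ has a path decomposition in which no bag contains an antichain of $k+1$ elements. We prove the following.

- If the men's profile has dissent width $k$, then $\operatorname{apw}(\mathcal R(I))\le 4k^2+2k$ (Theorem 5.2).
- If $\operatorname{apw}(\mathcal P)=k$, then $\mathcal P$ is realized with complete lists and dissent width at most $4k+4$ (Theorem 6.1).

Hence a family of posets can be realized within a non-universal hereditary model exactly when its antichain pathwidth is bounded.

**Algorithms.** All five problems in Theorem 1 can be solved in time $n^{O(k+1)}$ at dissent width $k$, without being given an ordering (Theorem 7.2). Counting is #W[1]-hard in this parameter, and the exponent is optimal up to a constant factor under the Exponential Time Hypothesis (ETH) (Theorem 7.3).

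### 1.2 Related Work

The closest work is that of Cheng and Rosenbaum [7]. Their two lists for the men have the form $AB$ and $BA$, so the universality of Swap is essentially their result. Our Section 3 uses their generic construction, and our Section 5 follows their plan of assigning an interval to each rotation. The construction in Section 6 enforces precedence through shared men, as Irving and Leather's does [16].

Schlotter [20] studies instances that a few swaps or deletions turn into master-list instances. She bounds the number of their stable matchings and enumerates them; see also Boehmer et al. [3] on outliers. Gupta et al. [14] find sex-equal and balanced stable matchings when the Hasse diagram of the rotation poset has bounded treewidth. Bounded dissent width includes both bounded range and bounded deletion distance from a master list (Observation 2.2). It also allows exponentially many stable matchings together with unbounded treewidth (Example 6.2), so these earlier algorithms do not cover it.

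Hereditary restrictions are common in computational social choice [10]. Arrighi et al. [1] measure disagreement by *unanimity width*, the pathwidth of the graph of pairs on which the voters disagree. A single man who reverses a master list raises that parameter to $n-1$, while the dissent width is $1$.

We borrow three ideas from the study of graph widths. Antichain pathwidth is an analogue of the tree-independence number [8]. Pilipczuk [17] showed for semi-complete digraphs that a simple ordering either has small width or exposes an obstruction, and Section 4 has the same outline. The connection between covers of cuts and decision diagrams, used in Section 7, is familiar from matching width [19].

### 1.3 Paper Overview

Section 2 recalls rotations and defines dissent width. Section 3 shows that the four families are universal, and Section 4 shows that square profiles avoiding them have bounded dissent width. Sections 5 and 6 relate dissent width to antichain pathwidth. Section 7 gives the algorithms and the lower bound, and completes the proof of Theorem 1. Section 8 lists some questions.

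## 2 Background and Preliminaries

All preferences are strict, and $[n]=\{1,\dots,n\}$.

### 2.1 Instances

An instance consists of a men's profile, a women's profile, and a set of acceptable pairs. An agent's list is his or her linear order restricted to acceptable partners. Lists are **complete** if all pairs are acceptable. The two full profiles are part of the input even when lists are incomplete.

All stable matchings match the same agents [13], and we may assume that they match everyone. To arrange this, declare a pair unacceptable if one member prefers some acceptable, never-matched agent to the other member. Then delete the never-matched agents.

This does not change the set of stable matchings. The original ones survive, remain stable and are now perfect, so all stable matchings of the new instance are perfect. Conversely, no discarded pair blocks a perfect matching of the new instance, since one of its members prefers every partner who is still acceptable.

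From now on there are $n$ men and $n$ women, and all stable matchings are perfect.

### 2.2 The Rotation Poset

A **rotation** exposed in a stable matching $\mu$ is a cyclic list $(m_1,w_1),\dots,(m_r,w_r)$ of $r\ge2$ pairs of $\mu$, where $w_{i+1}$ is the first woman after $w_i$ on $m_i$'s list who prefers $m_i$ to her partner. **Eliminating** it moves each $m_i$ to $w_{i+1}$ and gives another stable matching. We use three standard facts [15, 16].

**(F1)** The rotations form a poset $\mathcal R(I)$, computable in polynomial time. Its lattice of downsets is isomorphic to the lattice of stable matchings, which therefore determines $\mathcal R(I)$ up to isomorphism. Every sequence of eliminations from the man-optimal to the woman-optimal stable matching uses each rotation once.

**(F2)** The rotations containing a given agent form a chain with fewer than $n$ elements.

**(F3)** The order of $\mathcal R(I)$ is the transitive closure of the following relations $\rho\prec\sigma$ between distinct rotations.

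- *Rule 1.* $\rho$ moves $m$ to $w$, and $(m,w)\in\sigma$.
- *Rule 2.* $\sigma$ moves $m$ from above $w$ to below $w$ on his list, and $\rho$ moves $w$ from below $m$ to above $m$ on hers.

In particular, each edge of the Hasse diagram arises from one of these rules.

A **path decomposition** of a graph assigns an interval of integers to each vertex, so that adjacent vertices receive intersecting intervals. The **bag** $X_i$ is the set of vertices whose intervals contain $i$.

### 2.3 Dissent Width

**Definition 2.1.** Fix a profile and an ordering $w_1,\dots,w_n$ of its women. **Cut $j$** is the partition into $A=\{w_1,\dots,w_j\}$ and $B=\{w_{j+1},\dots,w_n\}$. An **inversion** across it is a triple $\{m,a,b\}$ with $a\in A$ and $b\in B$, where $m$ prefers $b$ to $a$. A **cover** of the cut is a set of agents meeting every such triple.

The **width** of the ordering is the least $k$ such that every cut has a cover of size at most $k$. The **dissent width** of the profile is the minimum width of an ordering. We write $\operatorname{dw}(I)$ for the dissent width of the men's profile of $I$.

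**Observation 2.2.** Deleting an agent does not increase dissent width, and decreases it by at most one. If the ranks received by each woman differ by less than $k$, the dissent width is at most $2k$.

*Proof.* Orderings and covers can be restricted to the remaining agents, and a restored agent can be added to every cover. For the last claim, order the women by one man's list. If anyone prefers $w_b$ to $w_a$, then $b-(k-1)<a+(k-1)$. So the last $2k$ women before a cut cover it. ∎

### 2.4 Completing Preference Lists

Both of our constructions start with short lists. The next lemma completes them.

**Lemma 2.3.** Let $J$ be an instance in which the men's first choices form a perfect matching $\mu_0$. Let $I$ have the same agents and complete lists, and suppose that:

1. each man's list in $J$ is a sublist of his list in $I$;
2. each woman's list in $I$ begins with her list in $J$;
3. the men can be ordered so that, in $I$, each prefers his $\mu_0$-partner to the $\mu_0$-partners of all later men.

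Then $\mathcal R(I)\cong\mathcal R(J)$.

*Proof.* The matching $\mu_0$ is stable in $J$, so every stable matching of $J$ is perfect. Such a matching is stable in $I$, because by (2) no woman blocks with a newly acceptable man.

In particular, the man-optimal stable matching of $I$ gives each man a partner at least as good as his partner in $\mu_0$. By induction along the order in (3), it equals $\mu_0$. Hence every stable matching of $I$ gives each woman a partner at least as good as hers in $\mu_0$. By (2), it uses only pairs of $J$, and so it is stable in $J$. The two lattices coincide, and (F1) applies. ∎

## 3 Four Universal Families

The four families share a property which lets one instance embed in all of them.

**Lemma 3.1.** In each of $\mathrm{Rev}_t$, $\mathrm{Swap}_t$, $\mathrm{Top}_t$ and $\mathrm{Bot}_t$, the men can be named $p_1,\dots,p_t,q_1,\dots,q_t$ so that:

- (i) $p_v$ ranks $x_v,x_{v+1},\dots,x_{t+v}$ in this order, and $q_v$ prefers $x_{t+v}$ to $x_v$;
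- (ii) if the men, in a suitable order, each take their favorite remaining woman, then $p_v$ takes $x_v$ and $q_v$ takes $x_{t+v}$.

*Proof.* In Rev and Swap, the $p_v$ are the men with the master list. In Top, $p_v$ promotes $x_v$ and $q_v$ promotes $x_{t+v}$. In Bot, $p_v$ demotes $x_{t+v}$ and $q_v$ demotes $x_v$. This gives (i). For (ii), let $p_1,\dots,p_t$ choose first. They are followed by $q_t,\dots,q_1$ in Rev, and by $q_1,\dots,q_t$ in the other three profiles. ∎

Let $\mathcal P$ be a poset on $[t]$, labeled so that $u\prec v$ implies $u>v$. Write $u\lessdot v$ for an edge of its Hasse diagram. Define $J(\mathcal P)$ by the following lists for $v\in[t]$, where each bracketed group is in increasing order of index:

$$
\begin{array}{ll}
m_v:\ a_v,\ [a_u: u\lessdot v],\ b_v \qquad & a_v:\ m'_v,\ [m_z: v\lessdot z],\ m_v\\[2pt]
m'_v:\ b_v,\ a_v & b_v:\ m_v,\ m'_v .
\end{array}
$$

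This is the one-color case of the generic construction in [7, Section 3], where it is proved that $J(\mathcal P)$ realizes $\mathcal P$. The rotation for $v$ is $(m_v,a_v),(m'_v,b_v)$, and the pair $(m_v,a_u)$ enforces $u\lessdot v$ by Rule 2.

**Theorem 3.2.** Let $\mathcal P$ have $t$ elements, and let $\Pi,\Pi'\in\{\mathrm{Rev}_t,\mathrm{Swap}_t,\mathrm{Top}_t,\mathrm{Bot}_t\}$. In polynomial time, one can construct instances realizing $\mathcal P$ that have

1. complete lists and men's profile $\Pi$;
2. possibly incomplete lists, men's profile $\Pi$ and women's profile $\Pi'$.

*Proof.* Identify $(p_v,q_v,x_v,x_{t+v})$ in $\Pi$ with $(m_v,m'_v,a_v,b_v)$. By Lemma 3.1(i), the men's lists in $J(\mathcal P)$ are sublists of their lists in $\Pi$. For the first instance, append the missing men to each woman's list. Lemma 3.1(ii) supplies condition (3) of Lemma 2.3, so this instance realizes $\mathcal P$.

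For the second, also identify $(p_v,q_v,x_v,x_{t+v})$ in $\Pi'$ with $(a_v,b_v,m'_v,m_v)$. The list of $a_v$ becomes $x_v$, then some $x_{t+z}$ with $z<v$ in increasing order, then $x_{t+v}$. The list of $b_v$ becomes $x_{t+v},x_v$. These are sublists of the corresponding lists in $\Pi'$, so $J(\mathcal P)$ itself has the required form. ∎

For example, Rev is $1$-attribute, single-peaked and single-crossing, so each of these models is universal.

**Remark 3.3.** None of the four families lies in the hereditary closure of another.

- Rev and Swap have two distinct lists, whereas $\mathrm{Top}_t$ and $\mathrm{Bot}_t$ have $2t$.
- Any two lists of Top or of Bot agree after two women are deleted. This fails in $\mathrm{Rev}_t$ and $\mathrm{Swap}_t$ for $t\ge3$.
- The two lists of Rev agree on no pair, whereas those of Swap reverse no triple.
- A profile contained in Bot has at most two distinct first choices, and one contained in Top has at most two distinct last choices.

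## 4 From Excluded Profiles to Dissent Width

We now show that the four families are the only causes of large dissent width. We first need a good ordering of the women. The list of an arbitrary man will not do, since he may be an outlier.

### 4.1 Greedy Orderings

Consider a square profile, and let $1\le s\le n$. An ordering $w_1,\dots,w_n$ is **$s$-greedy** if, for each $i$, at least $s$ men rank $w_i$ among their top $s$ women in $\{w_i,\dots,w_n\}$.

Such an ordering can be built from left to right in polynomial time. If at least $s$ women remain, the men make $ns$ nominations among at most $n$ women, so some woman receives at least $s$. If fewer than $s$ remain, any of them will do. An $s$-greedy ordering has the following property.

**(G)** For every cut $(A,B)$ and every $a\in A$, there are $s$ men who each rank fewer than $s$ women of $B$ above $a$.

**Lemma 4.1.** If a square profile has dissent width $k<s$, then every $s$-greedy ordering has width at most $s+2k$.

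*Proof.* Let $(A,B)$ be a cut of the greedy ordering. If $|B|\le s+k$, then $B$ is a small enough cover. Otherwise, choose a cut $(A^*,B^*)$ of an optimal ordering with $|A^*\cap B|=s+k$. Let $Z$ be a cover of that cut with $|Z|\le k$.

We claim that $A\cap B^*\subseteq Z$. Suppose that $a\in (A\cap B^*)\setminus Z$. One of the $s$ men given by (G) is outside $Z$. Since $Z$ is a cover, he prefers every woman in $(A^*\cap B)\setminus Z$ to $a$. There are at least $s$ such women, a contradiction.

Now suppose that an inversion $\{m,a,b\}$ across $(A,B)$ misses $Z\cup(A^*\cap B)$. Then $a\in A^*$ and $b\in B^*$, so it is an inversion across $(A^*,B^*)$ that misses $Z$. This is impossible, so $Z\cup(A^*\cap B)$ is a cover. ∎

### 4.2 The Obstruction Theorem

**Theorem 4.2.** For every $t$ there is a constant $c(t)$ such that every square profile containing none of $\mathrm{Rev}_t$, $\mathrm{Swap}_t$, $\mathrm{Top}_t$, $\mathrm{Bot}_t$ has dissent width at most $c(t)$.

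The idea is that many disjoint inversions yield a group of men who oppose a cut, while (G) yields a group who support it. If Top and Bot are excluded, the two groups must form Rev or Swap.

*Proof.* Set $s=4t$ and $\ell=14t$. We may assume $n\ge s$. Take an $s$-greedy ordering and one of its cuts $(A,B)$. Choose a maximal family of pairwise disjoint inversions $\{m_i,a_i,b_i\}$, $i\in[r]$, with $a_i\in A$ and $b_i\in B$. Their $3r$ agents form a cover. So it suffices to reach a contradiction when $r$ is large in terms of $t$.

For each $i$, let $u_i^1,\dots,u_i^s$ be distinct men given by (G) for $a_i$. Form a table whose $i$th row is

$$(a_i,\ b_i,\ m_i,\ u_i^1,\dots,u_i^s).$$

Color each triple of rows by recording which of its men are equal and how each of them ranks its six women. Here an entry is identified by its column and by the place of its row within the triple. The number of colors depends only on $t$.

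By Ramsey's theorem, if $r$ is large then some $\ell+2$ rows have all triples of the same color. Keep the first $\ell$ of these rows and renumber them $1,\dots,\ell$. Any set of at most three kept rows is an initial part of a triple of that color. Therefore:

**(H)** Each column $v$ of men is constant or has distinct entries. For columns $x,y$ of women, whether $v_i$ prefers $x_j$ to $y_h$ depends only on the relations $<,=,>$ among $i,j,h$.

Split $[\ell]$ into consecutive blocks $L_1,\dots,L_7$ of size $2t$. A ranking of $x_1,\dots,x_\ell$ is *monotone* if it is by increasing or by decreasing index.

*Claim.* If a column $v$ of men has distinct entries and $x\in\{a,b\}$, then $v_1,\dots,v_\ell$ all rank $x_1,\dots,x_\ell$ in the same monotone order.

To prove this, consider how $v_i$ compares $x_j$ and $x_h$ for $j<h$. Suppose the cases $i<j$ and $i>h$ give different answers. Then $t$ men from each of $L_1$ and $L_3$, with the $2t$ women of $L_2$, form $\mathrm{Rev}_t$. So these cases agree. Suppose the case $j<i<h$ gives the opposite answer. Then the same men, with $t$ women from each of $L_2$ and $L_4$, form $\mathrm{Swap}_t$. So all three cases agree.

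By symmetry, assume that each $v_i$ ranks the women $x_j$ with $j\neq i$ by increasing index. By (H), he puts $x_i$ above all earlier women or below all of them, and likewise for the later women. These two choices do not depend on $i$. There are four possibilities.

- Above the earlier women and below the later ones contradicts transitivity.
- Above both groups gives $\mathrm{Top}_t$ on any $2t$ rows.
- Below both groups gives $\mathrm{Bot}_t$ on any $2t$ rows.
- Below the earlier women and above the later ones is the monotone order.

This proves the claim.

*Men who oppose the cut.* The claim applies to column $m$. Choose $L^b\in\{L_3,L_5\}$ so that its men rank the $b$-women of $L^b$ above those of $L_4$. Choose $L^a\in\{L_2,L_6\}$ so that they rank the $a$-women of $L^a$ below those of $L_4$. Put

$$A'=\{a_h:h\in L^a\},\qquad B'=\{b_j:j\in L^b\}.$$

For $i\in L_4$, $j\in L^b$ and $h\in L^a$, the man $m_i$ ranks $b_j,b_i,a_i,a_h$ in this order. Thus $t$ men share a list on $A'\cup B'$ that puts $B'$ above $A'$ and is monotone on each of the two sets.

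*Men who support the cut.* Let $u$ be one of the columns $u^1,\dots,u^s$. Then $u_i$ prefers $a_i$ to $b_j$ whenever $i\ne j$. Otherwise, by (H), for $i=1$ or $i=\ell$ the man $u_i$ would rank $\ell-1\ge s$ women of $B$ above $a_i$.

Suppose that one such column $u$ has distinct entries. By the claim, its men agree on a monotone order of the $a$-women and on one of the $b$-women. Take $t$ of these men from the end block, $L_1$ or $L_7$, whose $a$-women they like least. Each chosen $u_i$ ranks $A'$ above $a_i$, and $a_i$ above $B'$.

Suppose instead that all $s$ columns are constant. They give $4t$ distinct men, each of whom ranks $A'$ above $B'$. By (H), each is monotone on both sets, and $t$ of them use the same two directions.

In either case, $t$ men share a list on $A'\cup B'$ that puts $A'$ above $B'$ and is monotone on each set.

The two groups of $t$ men are disjoint, since their lists differ. If they order $A'$ in opposite directions, or $B'$ in opposite directions, we obtain $\mathrm{Rev}_t$. Otherwise, keeping $t$ women from each set gives $\mathrm{Swap}_t$. This is the desired contradiction. ∎

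## 5 From Dissent Width to Path Decompositions

In this section lists may be incomplete, and the women's profile is arbitrary. Fix an ordering $w_1,\dots,w_n$. The **span** of a rotation is the smallest interval containing the positions of its women. The next lemma shows that rotations can interact across a cut only through inversions.

**Lemma 5.1.**

1. If the span of $\rho$ contains $j$ and $j+1$, then some inversion across cut $j$ consists of agents of $\rho$.
2. Suppose two rotations are adjacent in the Hasse diagram and have disjoint spans. Then one contains a man $m$ and a woman $y$, and the other contains a woman $w$, such that $\{m,y,w\}$ is an inversion across every cut separating $y$ from $w$.

*Proof.* For (1), since $\rho$ is cyclic, it moves some man from a woman after the cut to a woman before it. He prefers the former.

For (2), the two rotations share no woman, so their edge comes from Rule 2. One rotation moves a man $m$ from $y'$ to $y''$, and the other contains a woman $w$ whom he ranks between them. If $w$ precedes the span of the first rotation, take $y=y'$. If she follows it, take $y=y''$. ∎

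By (F2), a small cover now yields a separator of the Hasse diagram consisting of a few chains. However, a woman may enter and leave the covers many times as the cut moves. We enlarge the covers to deal with this.

**Theorem 5.2.** If $\operatorname{dw}(I)\le k$, then $\operatorname{apw}(\mathcal R(I))\le4k^2+2k$.

*Proof.* Fix an ordering in which each cut $j$ has a cover $Z_j$ of size at most $k$, with $Z_0=Z_n=\varnothing$. Call a woman $w$ **heavy** at $j$ if there are $k+1$ inversions across $j$ that contain $w$ and are otherwise disjoint. Such a woman belongs to $Z_j$. The same inversions show that she is heavy at every cut between cut $j$ and her own position.

For each woman $w\in Z_j$ who is not heavy at $j$, choose a maximal family of inversions across $j$ that contain $w$ and are otherwise disjoint. It has at most $k$ members. Adding all their agents to $Z_j$ gives a set $Z_j^*$ with $|Z_j^*|\le2k^2+k$. It satisfies:

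$(*)$ If $\{m,y,w\}$ is an inversion across $j$ and $w$ is not heavy at $j$, then $m\in Z_j^*$ or $y\in Z_j^*$.

Indeed, if $w\notin Z_j$, this holds because $Z_j$ is a cover. If $w\in Z_j$, it holds by maximality.

We now assign an interval $T(\rho)$ to each rotation, maintaining the following invariant: *if $j,j+1\in T(\rho)$, then $\rho$ contains an agent of $Z_j^*$.* Initially $T(\rho)$ is the span of $\rho$, and the invariant holds by Lemma 5.1(1).

Consider a Hasse edge whose ends have disjoint spans. Lemma 5.1(2) gives $m,y$ in one end $\sigma$ and $w$ in the other end $\rho$. Moving from the position of $y$ to that of $w$, we cross some cuts at which $w$ is not heavy, and then only cuts at which she is heavy. Either stretch may be empty. Let $i$ be the position where the two stretches meet, and extend both $T(\sigma)$ and $T(\rho)$ to reach $i$. The invariant is kept for $\sigma$ by $(*)$, and for $\rho$ because heavy women belong to the covers.

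After all such edges are processed, the intervals form a path decomposition. Each interval contains at least two positions. So every rotation in the bag $X_i$ contains an agent of $Z_{i-1}^*\cup Z_i^*$. By (F2), $X_i$ is a union of at most $4k^2+2k$ chains. ∎

**Corollary 5.3.** If $I$ realizes $\mathcal K_q$ and $\operatorname{dw}(I)\le k$, then $q\le 4k^2+2k$.

*Proof.* Take a path decomposition of the Hasse diagram of $\mathcal K_q$. If the intervals of the minimal elements pairwise intersect, they have a common point. Otherwise two of them are disjoint, and the interval of every maximal element contains the right endpoint of the earlier one. Either way, some bag contains an antichain of size $q$. ∎

## 6 From Path Decompositions to Dissent Width

We next prove a converse to Theorem 5.2. The women will be arranged in zones, and each chain of a bag will be represented by two men who shuttle between adjacent zones. All other men will follow a master list.

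**Theorem 6.1.** If $\operatorname{apw}(\mathcal P)\le k$, then $\mathcal P$ is realized by an instance $I$ with complete lists and $\operatorname{dw}(I)\le4k+4$. Given a path decomposition witnessing the bound, $I$ can be constructed in polynomial time.

*Proof.* By Dilworth's theorem, partition each bag into at most $k$ chains. For each Hasse edge $u\lessdot v$, duplicate a bag containing $u$ and $v$, and make $\{u,v\}$ a separate chain in the copy. We obtain bags $X_1,X_2,\dots$, each partitioned into at most $k+1$ chains. Every Hasse edge joins consecutive elements of one of these chains. Fix a linear extension of $\mathcal P$.

*Short lists.* For each $j$ and each chain $v_1\prec\dots\prec v_h$ in the partition of $X_j$, create new women $\ell_0,\dots,\ell_h$ in zone $j$ and $r_0,\dots,r_h$ in zone $j+1$. Also create two men, called **shuttles**, with the following lists of length $h+1$:

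$$\ell_0,\ r_1,\ \ell_2,\ r_3,\dots\qquad\text{and}\qquad r_0,\ \ell_1,\ r_2,\ \ell_3,\dots$$

We say that $v_i$ **opens** $\ell_i$ and $r_i$, and **closes** $\ell_{i-1}$ and $r_{i-1}$.

Now fix an element $v$, lying in the bags $X_f,\dots,X_g$. Among the women created for its chain in $X_j$, write $\ell_j^+,r_j^+$ for those it opens and $\ell_j^-,r_j^-$ for those it closes. Create one man, a **helper** of $v$, for each of these two-entry lists:

$$(\ell_f^+,\ell_f^-),\qquad (r_g^+,r_g^-),\qquad (r_j^+,\ell_{j+1}^-)\ \text{ and }\ (\ell_{j+1}^+,r_j^-)\quad\text{for } f\le j<g.$$

The two women on a helper's list are in the same zone. Each woman opened by $v$ is first on exactly one of these lists, and each woman closed by $v$ is second on exactly one.

A woman's list consists of the helper who ranks her second, her shuttle, and the helper who ranks her first, in that order. Helpers who do not exist are omitted. Call this instance $J$. The men's first choices form a perfect matching $\mu_0$, which is therefore man-optimal.

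*Rotations.* Let $\rho_v$ move each helper of $v$ to his second choice, and move the shuttles of $v$'s chains from the women that $v$ closes to those that it opens. These moves form a single cycle:

$$\ell_f^-\to r_f^+\to\ell_{f+1}^-\to\dots\to r_g^+\to r_g^-\to\ell_g^+\to r_{g-1}^-\to\dots\to\ell_f^+\to\ell_f^-.$$

Starting from $\mu_0$, apply the $\rho_v$ in the order of the linear extension. When $v$'s turn comes, the women it closes are with their shuttles, and the women it opens are with its helpers. Each man in $\rho_v$ moves to the next woman on his list, and she prefers him to her current partner. Hence $\rho_v$ is an exposed rotation.

At the end every woman has her first choice, so by (F1) there are no other rotations. No man skips a woman, so Rule 2 never applies. Rule 1 relates exactly the consecutive elements of the chosen chains. These relations hold in $\mathcal P$ and include all its Hasse edges. By (F3), $J$ realizes $\mathcal P$.

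*Complete lists.* Form a master list by taking the zones in increasing order. Within a zone, put women opened later in the linear extension first, and put the women who are never opened last.

The first woman of a helper of $v$ is opened by $v$. His second is opened by a predecessor of $v$, or is never opened. So his list is a sublist of the master list, and we give him the master list.

A shuttle of $X_j$ receives the master list with the segment formed by zones $j$ and $j+1$ rearranged so that it begins with his list in $J$. Each woman appends the missing men to her list. Call the result $I$.

Every man prefers his $\mu_0$-partner to all women after her in the master list. Ordering the men by the positions of these partners gives condition (3) of Lemma 2.3. Hence $I$ realizes $\mathcal P$.

Finally, cut the master list just after a woman in zone $z$. Only the shuttles of $X_{z-1}$ and $X_z$ have inversions across this cut. They form a cover of size at most $4(k+1)$. ∎

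**Example 6.2.** Take two disjoint chains of length $N$. For each pair consisting of one element from each chain, add a maximal element above both. Let each bag consist of the two chains and one new element. This shows that the antichain pathwidth is at most $3$, so the poset is realized with dissent width at most $16$. It has at least $2^{N^2}$ downsets. Its Hasse diagram contains a subdivision of $K_{N,N}$, and so has treewidth at least $N$.

## 7 Algorithmic Implications

### 7.1 Counting, Sampling and Fair Stable Matchings

Theorem 5.2 loses a square, which we avoid here by working directly with the covers. Fix an ordering $w_1,\dots,w_n$, and sort the rotations by the left endpoints of their spans. Let $X$ be a prefix of the sorted list, and let $Y$ be the remaining rotations.

For a downset $D$ of the subposet on $X$, let ${\downarrow}D$ be its downward closure in $\mathcal R(I)$, and let ${\uparrow}(X\setminus D)$ be the upward closure of $X\setminus D$. The **state** of $D$ is

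$$\bigl(Y\cap{\downarrow}D,\ \ Y\cap{\uparrow}(X\setminus D)\bigr).$$

It records which of the remaining rotations are forced in and which are forced out.

**Lemma 7.1.** If the ordering has width at most $k$, then each prefix has at most $n^{2k+2}$ states.

*Proof.* We may assume that $X$ is nonempty. Let $j$ be the left endpoint of the span of its last rotation, and let $Z$ be a cover of cut $j$ with $|Z|\le k$. Let $S$ be the set of rotations containing an agent of $Z\cup\{w_j\}$.

Every Hasse edge between $X$ and $Y$ has an end in $S$. To see this, suppose that $\rho\in X\setminus S$ and $\sigma\in Y\setminus S$ are adjacent. The span of $\sigma$ lies after cut $j$, since it starts at position $j$ or later and $w_j$ is not in $\sigma$. The span of $\rho$ lies before the cut, by Lemma 5.1(1). Then Lemma 5.1(2) gives an inversion that misses $Z$, a contradiction.

Let $\mathcal E(D)$ be the family of sets $E\subseteq Y$ for which $D\cup E$ is a downset of $\mathcal R(I)$. Its smallest member is $Y\cap{\downarrow}D$, and its largest is $Y\setminus{\uparrow}(X\setminus D)$. So $\mathcal E(D)$ determines the state. We claim that $\mathcal E(D)$ is in turn determined by the pair

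$$\bigl(S\cap{\downarrow}D,\ \ S\cap{\uparrow}(X\setminus D)\bigr).$$

Suppose that $D$ and $D'$ give the same pair, and that $E\in\mathcal E(D)\setminus\mathcal E(D')$. Then some Hasse edge $\rho\lessdot\sigma$ has $\sigma\in D'\cup E$ and $\rho\notin D'\cup E$. It must join $X$ to $Y$. Its end in $X$ is not in $S$, since $D\cap S=D'\cap S$ and $D\cup E$ is a downset. So its end in $Y$ is in $S$. There are two cases.

- If that end is $\rho$, then $\rho\in S\cap{\downarrow}D'=S\cap{\downarrow}D$, which forces $\rho\in E$.
- If that end is $\sigma$, then $\sigma\in S\cap{\uparrow}(X\setminus D')=S\cap{\uparrow}(X\setminus D)$, which forces $\sigma\notin E$.

Both are contradictions, so the claim holds.

By (F2), $S$ is a union of at most $k+1$ chains, each with fewer than $n$ elements. The pair selects an initial and a final segment of each chain. So it takes at most $n^{2k+2}$ values. ∎

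Let $S_M$ and $S_W$ be the sums of the ranks that the men and the women give their partners. A stable matching is **sex-equal** if it minimizes $|S_M-S_W|$, and **balanced** if it minimizes $\max(S_M,S_W)$. It is a **median** stable matching if each agent receives a median of his or her partners over all stable matchings, counted with multiplicity. Cheng [6] showed that the rotations lying in more than half of all downsets give such a matching.

**Theorem 7.2.** Let $I$ be an instance with $\operatorname{dw}(I)=k$. In time $n^{O(k+1)}$, one can count its stable matchings, sample one uniformly, and find median, sex-equal and balanced stable matchings. Neither $k$ nor an ordering need be given.

*Proof.* Given an ordering, build a layered digraph with one layer for each prefix and one node for each state. Consider a state $(F,G)$. Let $\rho$ be the next rotation, and put $Y'=Y\setminus\{\rho\}$.

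- If $\rho\notin G$, add an arc labeled "include $\rho$" to $((F\cup{\downarrow}\rho)\cap Y',\ G\cap Y')$.
- If $\rho\notin F$, add an arc labeled "exclude $\rho$" to $(F\cap Y',\ (G\cup{\uparrow}\rho)\cap Y')$.

Parallel arcs are allowed. The paths from the first layer to the last correspond bijectively to the downsets of $\mathcal R(I)$. The digraph can be built layer by layer, in time polynomial in $n$ and its size.

Try this with an $s$-greedy ordering for $s=1,2,\dots$, abandoning an attempt as soon as a layer exceeds $n^{6s}$ nodes. We have $k\le n/2$, since either side of a cut is a cover, so $s=k+1$ is allowed. For this value, Lemmas 4.1 and 7.1 bound each layer by $n^{6k+4}$. Thus some attempt with $s\le k+1$ succeeds.

Counting paths now counts stable matchings. Choosing each successive arc with probability proportional to its number of continuations gives a uniform sample. Counting the paths that include each rotation gives a median stable matching.

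Finally, each rotation changes $(S_M,S_W)$ by a fixed vector. Record at each node the polynomially many values of this pair that can be reached there. Tracing back from the best final value gives a sex-equal or a balanced stable matching. ∎

### 7.2 A Lower Bound

Counting is fixed-parameter tractable in the range [7]. We show that this is unlikely to extend to dissent width. Counting $d$-cliques in an $N$-vertex graph is #W[1]-complete [11], and under ETH their existence cannot be decided in time $f(d)N^{o(d)}$ for any computable $f$ [5].

**Theorem 7.3.** On instances with complete lists, #SM is #W[1]-hard when parameterized by the dissent width $k$. Under ETH, it has no $f(k)\,n^{o(k)}$-time algorithm for any computable $f$.

*Proof.* Let $\Gamma$ be a graph on $[N]$, and let $2\le d\le N$. For $a,b\in\{0,\dots,N\}$, set $e(a,b)=1$ if $ab$ is an edge of $\Gamma$, and $e(a,b)=0$ otherwise. Let $L$ be the least integer with $2^L>(N+1)^d$. Put $q=\binom d2$ and $K=L(q+2)$. For $a,b\in[N]$, define the positive integer

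$$g(a,b)=K+L\bigl(e(a,b)-e(a-1,b)-e(a,b-1)+e(a-1,b-1)\bigr).$$

Telescoping gives

$$\sum_{a\le x,\ b\le y}g(a,b)=Kxy+L\,e(x,y)\qquad(0\le x,y\le N).$$

Build a poset from $d$ disjoint chains $c_{i,1}\prec\dots\prec c_{i,N}$. For each $i<j$ and $a,b\in[N]$, add $g(a,b)$ maximal elements, each directly above $c_{i,a}$ and $c_{j,b}$. Bags consisting of all the chains and one new element show that the antichain pathwidth is at most $d+1$. By Theorem 6.1, we can realize this poset in polynomial time with dissent width at most $4d+8$.

A downset takes the first $x_i$ elements of chain $i$, for each $i$, together with any subset of the new elements that these make available. So the number of stable matchings is

$$
\sum_{x\in\{0,\dots,N\}^d}2^{\sum_{i<j}\left(Kx_ix_j+L\,e(x_i,x_j)\right)}
\ \equiv\ \sum_{x\in\{0,\dots,N\}^d}2^{L\sum_{i<j}e(x_i,x_j)}\pmod{2^K-1}.
$$

The right-hand sum is less than $2^{L(q+1)}\le2^K-1$, so we can recover it exactly. There are fewer than $2^L$ tuples $x$. Hence the coefficient of $2^{Lq}$ in the base-$2^L$ expansion of the sum counts the tuples whose entries are pairwise adjacent. This is $d!$ times the number of $d$-cliques of $\Gamma$. Both claims follow. ∎

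### 7.3 The Dichotomy

*Proof of Theorem 1.* Clearly (a) implies (b), and Corollary 5.3 shows that (b) implies (c).

Each member of one of the four families contains the smaller members of its family. So if (d) fails, there is a single $t$ such that no profile in $\mathcal C$ contains $\mathrm{Rev}_t$, $\mathrm{Swap}_t$, $\mathrm{Top}_t$ or $\mathrm{Bot}_t$. By Theorem 4.2, (c) then fails. Thus (c) implies (d). Finally, (d) implies (a) by Theorem 3.2.

Counting the downsets of a poset is #P-complete [18], and #BIS-complete under approximation-preserving reductions [9]. If (d) holds, Theorem 3.2 and (F1) give count-preserving reductions in both directions between this problem and #SM on $\mathcal C$-instances. If (c) fails, the algorithms of Theorem 7.2 run in polynomial time. ∎

**Corollary 7.4.** Let $\mathcal C$ and $\mathcal D$ be hereditary models. Consider the instances given by a men's profile in $\mathcal C$, a women's profile in $\mathcal D$, and an arbitrary set of acceptable pairs.

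- If both models are universal, these instances realize every finite poset, and #SM on them is #P-complete and #BIS-complete.
- Otherwise, their rotation posets have bounded antichain pathwidth, and the five problems of Theorem 7.2 can be solved on them in polynomial time.

*Proof.* The first case follows from Theorem 1(d) and the second construction in Theorem 3.2.

For the second case, exchanging the sexes reverses the rotation poset and preserves its antichain pathwidth. So we may assume that $\mathcal C$ is not universal. After the reduction in Section 2.1, the men's profile is a square member of $\mathcal C$. By Theorem 1, its dissent width is bounded. Now apply Theorems 5.2 and 7.2. ∎

## 8 Discussion and Questions

**Two restricted sides with complete lists.** The tractable half of Corollary 7.4 applies in particular to complete lists, but the other half needs incomplete lists. For example, the $1$-attribute model is universal, yet complete $1$-attribute lists on both sides realize only chains [4].

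**Question 1.** Which pairs of hereditary models realize every poset when all lists must be complete?

**Fair stable matchings.** Sex-equal and balanced stable matchings depend on ranks as well as on the rotation poset. Theorem 1 therefore makes no hardness claim about them.

**Question 2.** Are these two problems NP-hard in every universal hereditary model?

**The quadratic loss.** Theorem 6.1 is linear in $k$, while Theorem 5.2 is quadratic.

**Question 3.** Is $\operatorname{apw}(\mathcal R(I))=O(\operatorname{dw}(I))$?

## References

[1] E. Arrighi, H. Fernau, D. Lokshtanov, M. de Oliveira Oliveira and P. Wolf. Diversity in Kemeny rank aggregation: a parameterized approach. arXiv:2105.09413, 2021.

[2] N. Bhatnagar, S. Greenberg and D. Randall. Sampling stable marriages: why spouse-swapping won't work. *SODA*, 2008.

[3] N. Boehmer, K. Heeger and R. Niedermeier. Deepening the (parameterized) complexity analysis of incremental stable matching problems. arXiv:2208.01563, 2022.

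[4] P. Chebolu, L. A. Goldberg and R. Martin. The complexity of approximately counting stable matchings. *Theoretical Computer Science* 437, 2012.

[5] J. Chen, X. Huang, I. A. Kanj and G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences* 72, 2006.

[6] C. T. Cheng. Understanding the generalized median stable matchings. *Algorithmica* 58, 2010.

[7] C. T. Cheng and W. Rosenbaum. Stable matchings with restricted preferences: structure and complexity. *ACM Transactions on Economics and Computation*, 2022. arXiv:2008.08480.

[8] C. Dallard, M. Milanič and K. Štorgel. Treewidth versus clique number. II. Tree-independence number. *Journal of Combinatorial Theory, Series B* 164, 2024.

[9] M. Dyer, L. A. Goldberg, C. Greenhill and M. Jerrum. The relative complexity of approximate counting problems. *Algorithmica* 38, 2004.

[10] E. Elkind, M. Lackner and D. Peters. Preference restrictions in computational social choice: a survey. arXiv:2205.09092, 2022.

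[11] J. Flum and M. Grohe. The parameterized complexity of counting problems. *SIAM Journal on Computing* 33, 2004.

[12] D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly* 69, 1962.

[13] D. Gale and M. Sotomayor. Some remarks on the stable matching problem. *Discrete Applied Mathematics* 11, 1985.

[14] S. Gupta, S. Saurabh and M. Zehavi. On treewidth and stable marriage. arXiv:1707.05404, 2017.

[15] D. Gusfield and R. W. Irving. *The Stable Marriage Problem: Structure and Algorithms*. MIT Press, 1989.

[16] R. W. Irving and P. Leather. The complexity of counting stable marriages. *SIAM Journal on Computing* 15, 1986.

[17] M. Pilipczuk. Computing cutwidth and pathwidth of semi-complete digraphs via degree orderings. *STACS*, 2013.

[18] J. S. Provan and M. O. Ball. The complexity of counting cuts and of computing the probability that a graph is connected. *SIAM Journal on Computing* 12, 1983.

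[19] I. Razgon. On OBDDs for CNFs of bounded treewidth. *KR*, 2014.

[20] I. Schlotter. Recognizing when a preference system is close to admitting a master list. arXiv:2212.03521, 2022.
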